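# Curl Descent Without Free Probability: A Short Proof of the Stability Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Curl descent is gradient descent with the learning rule reversed at some neurons. Ninou, Kadmon and Cayco-Gajic found that in a wide two-layer linear network, its zero-error solutions lose stability at a critical ratio of layer sizes. They located this transition through the limiting eigenvalue distribution of the Jacobian, using free probability and a separate calculation for each layer. Here we prove it by directly bounding the one eigenvalue that decides stability. Gordon's comparison inequality gives a lower bound. A sum of independent vectors, used as a test vector, gives the matching upper bound by the law of large numbers. No limit theorem from random matrix theory is needed. The same proof covers flips in either layer or in both, rules out outlying eigenvalues, and expresses the critical ratio as the supremum of an explicit function of one variable.

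## 1 Introduction

Synapses in biological circuits need not all change in the direction prescribed by a gradient. To study the consequences, Ninou, Kadmon and Cayco-Gajic [1] introduced *curl descent*, in which the synapses leaving selected neurons receive the gradient update with the opposite sign. Their main theoretical result is a phase transition: the stability of the solution manifold of a large linear network is decided by the ratio of its layer sizes and its fraction of flipped neurons.

The derivation in [1] first reduces the Jacobian, block by block, to a symmetric random matrix. It then determines the limiting spectrum of that matrix. For flips in the hidden layer, this uses the Marchenko–Pastur law, asymptotic freeness, R-transforms and the double roots of a quartic. For flips in the readout, it refers to a calculation for differences of Wishart matrices [2]. Since a single stray eigenvalue would destroy stability, a complete proof along these lines also needs a theorem excluding outliers, such as strong asymptotic freeness [3].

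However, stability only asks whether one quadratic form is positive. In this work we answer that question without computing the spectrum.

**Contributions.**

- We prove both sides of the transition. Beyond linear algebra and elementary probability, the only input is Gordon's inequality for Gaussian arrays [4].
- We show that the resulting bound is sharp by building the Gaussian weight matrix around a prescribed test vector.
- We obtain one formula that contains both phase diagrams of [1] and allows flips in the two layers simultaneously.

The main text states the results and explains the idea. All proofs are in the Supplementary Material below.

## 2 Curl descent in a two-layer linear network

The student has weights $W_1\in\mathbb R^{N\times M}$ and $W_2\in\mathbb R^{1\times N}$, and the teacher is a row vector $s\in\mathbb R^{1\times M}$. For whitened inputs, the curl flow of [1] is

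$$
\dot W_1=W_2^\top(s-W_2W_1)D_1,\qquad \dot W_2=(s-W_2W_1)W_1^\top D_2, \tag{1}
$$

where $D_1$ and $D_2$ are diagonal with entries $\pm1$. We write $J$ for its Jacobian.

Every point of the *solution manifold* $W_2W_1=s$ is a fixed point. We call it *stable* if $J$ has $M$ negative eigenvalues and the others, which belong to directions along the manifold, are zero. We call it *unstable* if $J$ has a positive eigenvalue.

**Large-network limit.** As in [1], we consider a solution point with Gaussian weights,

$$
(W_1)_{ij}\overset{\text{i.i.d.}}\sim\mathcal N(0,1/M),\qquad (W_2)_{i}\overset{\text{i.i.d.}}\sim\mathcal N(0,1/N),
$$

and let $M,N\to\infty$ with $M/N\to c\in(0,\infty)$. The matrices $D_1$ and $D_2$ have $\lfloor\alpha_hM\rfloor$ and $\lfloor\alpha_rN\rfloor$ negative entries, for fixed $\alpha_h,\alpha_r\in[0,1]$. All limits of random quantities are in probability.

## 3 Analytical results

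### 3.1 Toy example: A network with no flipped neurons

The idea is easiest to see when $D_1$ and $D_2$ are identity matrices and $c<1$. The slowest decay rate of the linearized flow is then governed by the smallest singular value of $W_1$. It is classical that Gordon's inequality bounds this value below by $c^{-1/2}-1-o(1)$ [5].

Why is this bound attained? We will construct nearly orthonormal vectors $x_1,\dots,x_n$ such that

$$
W_1x_k\approx h_{k-1}-\sqrt c\,h_k,
$$

where the $h_k$ are independent Gaussian vectors of length about $c^{-1/2}$. In $W_1(x_1+\dots+x_n)$, every $h_k$ except the first and last has coefficient $1-\sqrt c$. For large $n$, the length of the sum is therefore multiplied by about $(1-\sqrt c)c^{-1/2}=c^{-1/2}-1$. With flipped neurons, the same construction works once flipped and unflipped coordinates are weighted differently.

### 3.2 Large networks

Let $T=(0,1)$ if $\alpha_r>0$, and $T=(0,\infty)$ if $\alpha_r=0$. Put $\Delta=1-2\alpha_h$. For $t\in T$, define

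$$
r(t)=\frac{1-\alpha_r}{1+t}-\frac{\alpha_r}{1-t},\qquad
p(t)=\begin{cases}\dfrac{1+\sqrt{1-4\Delta t+4t^2}}{2t},&\alpha_h>0,\\[2mm] \dfrac1t-1,&\alpha_h=0,\end{cases}
$$

where the second term of $r$ is absent if $\alpha_r=0$, and set

$$
f(t)=\frac{r(t)}c-p(t).
$$

Note that $r'<0$. If $\alpha_h>0$, then $p>1$, because the radicand equals $(2t-1)^2+8\alpha_ht$.

**Theorem.** *Let $A=\|W_2\|^2D_1+W_1^\top D_2W_1$.*

*(a) For all $M,N$, at every point of the solution manifold,*

$$
\det(\lambda I-J)=\lambda^{MN+N-M}\det(\lambda I_M+A).
$$

*(b) In the large-network limit, $\lambda_{\min}(A)\to L:=\sup_{t\in T}f(t)$.*

*(c) Suppose $(\alpha_h,\alpha_r)\neq(0,0)$, and let*

$$
\boxed{\;c_*=\sup_{t\in T}\frac{r(t)}{p(t)}\;} \tag{2}
$$

*With probability tending to one, the solution point is stable if $c<c_*$ and unstable if $c>c_*$.*

Without flips, $A$ is positive definite, so there is no transition. Otherwise, the phase diagrams of [1] can be read from (2).

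**Flips in the hidden layer.** Let $\alpha_r=0$ and $\alpha_h>0$. Solving the definition of $p$ for $t$ gives $t=\frac{\alpha_h}{p-1}+\frac{1-\alpha_h}{p+1}$. Hence

$$
\frac1{c_*}=\min_{t>0}\,(1+t)p(t)=\min_{p>1}\Big(1+p+\frac{\alpha_h}{p-1}-\frac{1-\alpha_h}{p+1}\Big).
$$

Thus $c_*$ decreases from $2/3$ as $\alpha_h\downarrow0$ to $1/4$ at $\alpha_h=1$, with $c_*\approx0.310$ at $\alpha_h=1/2$. This is the boundary near $0.3$ reported in [1].

**Flips in the readout layer.** Let $\alpha_h=0$ and $\alpha_r>0$. Since $r(t)=(1-2\alpha_r-t)/(1-t^2)$,

$$
c_*=\sup_{0<t<1}\frac{t\,(1-2\alpha_r-t)}{(1-t)^2(1+t)}.
$$

This is positive exactly when $\alpha_r<1/2$, which recovers the limit of one half found in [1]. By (2), the same limit holds for every $\alpha_h$.

**Agreement with the double-root condition.** For $\alpha_r=0$ and $\alpha_h>0$, the quartic of [1] with spectral parameter $\ell$ is

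$$
P_\ell(\omega)=(1-\omega)^2\Big[\Big(2\omega\Big(\ell-\frac1{c(1-\omega)}\Big)-1\Big)^2-\big(1+4\omega(\omega+\Delta)\big)\Big].
$$

At $\omega=-t$, the subtracted term is $(2tp-1)^2$. Factoring the difference of squares shows that $P_\ell(-t)$ is $\ell-f(t)$ times a smooth function. Any maximizer of $f$ therefore gives a double root of $P_L$. In particular, $P_0$ has a double root at $c=c_*$, which is the condition solved numerically in [1].

## 4 Related work

**Spectral edges from free probability.** The limiting distribution of matrices such as $A$ goes back to Marchenko and Pastur [6]. Silverstein and Choi [7] described the support of sample covariance laws through the inverse Stieltjes transform. Variational formulas for edges were developed by Lehner [8], Parmaksiz and van Handel [9], and Montanari and Saeed [10]. Part (b) is a formula of this type, and for $\alpha_r=0$, $\alpha_h>0$, the function $f(t)$ is the Blue transform of [1] at $-t$. These works compute the edge of a limiting object, and a convergence theorem such as [3] then transfers the answer to finite matrices. Our contribution is a direct proof that replaces both steps.

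**Gaussian comparison.** Bounding extreme singular values by Gordon's inequality is standard [4, 5]. Our comparison process, and the device of conditioning on the sign of an auxiliary Gaussian, are those of the Gaussian min–max theorem [11]. Collins and Yamagishi [12] used comparison to obtain one-sided bounds of Lehner type for matrix-valued GUE sums. Stojnic [13] pursues matching bounds through random duality theory, including for the largest eigenvalue of deformed Gram matrices. Here we need the smallest eigenvalue, with an indefinite matrix $D_2$ inside the Gram matrix, and our matching bound comes from an explicit vector.

**Building a Gaussian matrix one direction at a time.** The chain of vectors in Section 3.1 is modeled on the bidiagonal reduction used by Silverstein [14]. Alternately exposing left and right directions of a Gaussian matrix also underlies Bolthausen's conditioning method [15] and Lu's Householder Dice algorithm [16]. We overwrite these directions instead of exposing them. The vectors in the chain are then exactly independent, and no orthogonalization is needed.

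**Tangent kernels.** The proof of part (a) is the usual passage from parameter space to the neural tangent kernel [17], with a sign matrix inserted.

## 5 Discussion

The stability transition of curl descent follows from two bounds, valid up to vanishing errors:

$$
f(t)\le\lambda_{\min}(A)\le f(t)+tf'(t)\qquad\text{whenever } f'(t)\ge0.
$$

They meet where $f$ is stationary. This is why the boundary can be found without the density or the interior gaps of the spectrum, neither of which we compute.

The theorem keeps the assumptions of [1]. It concerns linear stability at a solution with Gaussian weights, so it does not say which solution a trajectory reaches. It also makes no claim about stability exactly at $c=c_*$.

---

# Supplementary Material

## A The Jacobian on the solution manifold

*Proof of part (a).* Let $K$ be the derivative of the map $(W_1,W_2)\mapsto W_2W_1$, and let $S$ apply the signs:

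$$
K(\delta_1,\delta_2)=W_2\delta_1+\delta_2W_1,\qquad S(\delta_1,\delta_2)=(\delta_1D_1,\delta_2D_2).
$$

For a row vector $e$, we have $K^\top e=(W_2^\top e,\,eW_1^\top)$. The vector field (1) is therefore $SK^\top(s-W_2W_1)$, and at a solution $J=-SK^\top K$. Also $KSK^\top e=eA$, and $A$ is symmetric. Sylvester's determinant identity, applied to the factors $SK^\top$ and $K$, gives the claim. $\square$

## B Large networks

Call a random scalar, vector or matrix *standard* if its entries are independent $\mathcal N(0,1/M)$ variables. Write $W=W_1$ and

$$
B=D_1+W^\top D_2W.
$$

Since $\|A-B\|=\big|\|W_2\|^2-1\big|\to0$, it suffices to prove part (b) for $B$. In Sections B.1–B.3 we fix $t\in T$ and evaluate $p,r,f$ and their derivatives at $t$.

### B.1 Two Gaussian vectors

Let $g\in\mathbb R^M$ and $h\in\mathbb R^N$ be independent and standard. Let $x$ be the unit eigenvector for the smallest eigenvalue of $D_1-gg^\top/t$, with sign chosen so that $g\cdot x\ge0$. Let $z=(I+tD_2)^{-1}h$.

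**Lemma 1.** *We have*

$$
\lambda_{\min}(D_1-gg^\top/t)\to-p,\qquad (g\cdot x)^2\to-t^2p', \tag{3}
$$

$$
h^\top(D_2+tI)^{-1}h\to r/c,\qquad \|z\|^2\to-r'/c, \tag{4}
$$

$$
x^\top D_1x+z^\top D_2z\to f+tf'. \tag{5}
$$

*Proof.* If $D_1=\pm I$, then $x=g/\|g\|$ and $p=1/t\mp1$, so (3) follows from $\|g\|\to1$.

Otherwise, consider the plane spanned by the unflipped and flipped parts of $g$. It is invariant under $D_1-gg^\top/t$, whose eigenvalues on the orthogonal complement are $\pm1$. In the basis formed by the two normalized parts, the restriction to the plane converges to

$$
\operatorname{diag}(1,-1)-aa^\top/t,\qquad a=(\sqrt{1-\alpha_h},\sqrt{\alpha_h})^\top.
$$

This matrix has trace $-1/t$ and determinant $\Delta/t-1$. Its smaller eigenvalue is therefore $-p<-1$, and is simple. If $\xi$ is a corresponding unit eigenvector, then $(g\cdot x)^2\to(a\cdot\xi)^2$. Differentiating the eigenvalue in $t$ gives $-p'=(a\cdot\xi)^2/t^2$. This proves (3).

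The limits (4) are the law of large numbers. Finally, (5) follows by adding the identities

$$
x^\top D_1x=\lambda_{\min}(D_1-gg^\top/t)+\frac{(g\cdot x)^2}t,\qquad
z^\top D_2z=h^\top(D_2+tI)^{-1}h-t\|z\|^2.\qquad\square
$$

### B.2 Lower bound by Gaussian comparison

We use the following case of [4, Theorem 1.1].

**Gordon's inequality.** *Let $(F_{ij})$ and $(G_{ij})$ be finite centered Gaussian arrays. Suppose that $\mathbb EF_{ij}F_{i'j'}\ge\mathbb EG_{ij}G_{i'j'}$ for all indices, with equality when $i=i'$. Then for all real constants $\psi_{ij}$ and $\ell$,*

$$
\mathbb P\Big(\inf_i\sup_j\,(F_{ij}+\psi_{ij})<\ell\Big)\le\mathbb P\Big(\inf_i\sup_j\,(G_{ij}+\psi_{ij})<\ell\Big).
$$

Stochastic domination survives monotone limits. The inequality therefore extends to countable index sets, by exhausting first the values of $j$ and then those of $i$.

**Proposition 2.** *For every $\ell<f$, we have $\mathbb P(\lambda_{\min}(B)<\ell)\to0$.*

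*Proof.* Split $q\in\mathbb R^N$ into its unflipped coordinates $u$ and its flipped coordinates $v$. Let $w$ range over unit vectors in $\mathbb R^M$, and put $\psi=w^\top D_1w-q^\top D_2q$. Completing the squares in $u$ and $v$ gives

$$
\lambda_{\min}(B)=\inf_{w,v}\sup_u\,\big(2q^\top Ww+\psi\big). \tag{6}
$$

The objective and its inner supremum are continuous, so we may restrict $i=(w,v)$ and $j=u$ to countable dense sets. With an independent standard scalar $\zeta$, set

$$
F=2q^\top Ww+2\zeta\|q\|,\qquad G=2\|q\|\,g\cdot w+2h\cdot q.
$$

At two indices $(w,q)$ and $(w',q')$, the covariance of $F$ minus that of $G$ is

$$
\frac4M\,(1-w\cdot w')\big(\|q\|\|q'\|-q\cdot q'\big).
$$

This is nonnegative and vanishes when $w=w'$, so Gordon's inequality applies.

Since $2\|q\|\,g\cdot w\ge-t\|q\|^2-(g\cdot w)^2/t$,

$$
G+\psi\ \ge\ w^\top(D_1-gg^\top/t)w+2h\cdot q-q^\top(D_2+tI)q.
$$

For $t\in T$, the diagonal entries of $D_2+tI$ have the same signs as those of $D_2$. Completing the squares again and using Lemma 1,

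$$
\inf_{w,v}\sup_u\,(G+\psi)\ \ge\ \lambda_{\min}(D_1-gg^\top/t)+h^\top(D_2+tI)^{-1}h\ \to\ f.
$$

The event $\zeta\le0$ has probability $1/2$ and is independent of $W$. On this event, (6) gives $\inf\sup(F+\psi)\le\lambda_{\min}(B)$. Hence

$$
\tfrac12\,\mathbb P\big(\lambda_{\min}(B)<\ell\big)\le\mathbb P\big(\inf\sup(F+\psi)<\ell\big)\le\mathbb P\big(\inf\sup(G+\psi)<\ell\big)\to0.\qquad\square
$$

### B.3 Upper bound by a test vector

**Proposition 3.** *If $f'\ge0$, then for every $\ell>f+tf'$, we have $\mathbb P(\lambda_{\min}(B)>\ell)\to0$.*

*Proof.* We write $\approx$ between two vectors when the norm of their difference tends to zero in probability.

**Building blocks.** The hypothesis says that $0<-r'/c\le-p'$, so $\gamma:=\sqrt{r'/(cp')}$ lies in $(0,1]$. With an independent standard vector $\tilde g\in\mathbb R^M$, put

$$
b=\gamma g+\sqrt{1-\gamma^2}\,\tilde g,\qquad y=-D_2z/\|z\|.
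$$

Then $b$ is standard and $y$ is a unit vector. By Lemma 1, both $b\cdot x$ and $t\|z\|$ converge to $t\sqrt{-r'/c}$. Since $z-h=-tD_2z=t\|z\|y$, we obtain

$$
(b\cdot x)\,y\approx z-h. \tag{7}
$$

Each of $x,b,h,z,y$ has norm bounded in probability. Its law is invariant under orthogonal maps within each eigenspace of $D_1$ or $D_2$, as appropriate, and every such eigenspace has dimension tending to infinity. Consequently:

> **(O)** The inner product of any of these five vectors with an independent vector, whose norm is bounded in probability, tends to zero.

**Constructing the matrix.** Fix $n\ge1$. Take independent objects

$$
V_0,\quad h_0,\quad (x_1,b_1),\quad h_1,\quad\dots,\quad (x_n,b_n),\quad h_n,
$$

where $V_0$ is a standard $N\times M$ matrix, each $(x_k,b_k)$ is a copy of $(x,b)$, and each $h_k$ is a copy of $h$. Form $z_k$ and $y_k$ from $h_k$ as above. For $k=1,\dots,n$, overwrite one column direction and then one row direction:

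$$
U_k=V_{k-1}(I-x_kx_k^\top)+h_{k-1}x_k^\top,\qquad V_k=(I-y_ky_k^\top)U_k+y_kb_k^\top.
$$

We claim that $V_k$ is standard and independent of $h_k$. This holds for $k=0$. For the inductive step, note that overwriting a fixed direction of a standard matrix by an independent standard vector gives a standard matrix, by rotation invariance.

The pair $(V_{k-1},h_{k-1})$ is independent of $(x_k,b_k)$. Thus $U_k$ is standard conditionally on $(x_k,b_k)$, and in particular is independent of $b_k$. Likewise, the pair $(U_k,b_k)$ is independent of $h_k$, so $V_k$ is standard conditionally on $h_k$. This proves the claim, and we may take $W=V_n$.

**Applying the matrix.** We have $U_kx_k=h_{k-1}$. By (O) and (7),

$$
V_kx_k=h_{k-1}-(y_k\cdot h_{k-1})y_k+(b_k\cdot x_k)y_k\approx h_{k-1}+z_k-h_k.
$$

Later steps have a vanishing effect on this image. Indeed, for $m>k$, (O) gives

$$
U_mx_k-V_{m-1}x_k=(x_m\cdot x_k)\,(h_{m-1}-V_{m-1}x_m)\approx0,
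$$

$$
V_mx_k-U_mx_k=(b_m\cdot x_k-y_m\cdot U_mx_k)\,y_m\approx0.
$$

In the first line, $V_{m-1}x_m$ is a standard vector, so its norm is bounded in probability. In the second, $U_mx_k$ is independent of $y_m$, and its norm is bounded in probability by induction on $m$. Therefore

$$
Wx_k\approx h_{k-1}+z_k-h_k\qquad(1\le k\le n). \tag{8}
$$

**Evaluating the test vector.** Let $X=x_1+\dots+x_n$. The sum of (8) telescopes:

$$
WX\approx h_0+z_1+\dots+z_{n-1}+(z_n-h_n).
$$

The $n+1$ terms on the right are independent, as are the $n$ terms of $X$. By (O), all cross terms in $\|X\|^2$, $X^\top D_1X$ and $(WX)^\top D_2(WX)$ tend to zero. Using (5) for the diagonal terms,

$$
\|X\|^2\to n,\qquad X^\top BX\to n(f+tf')+C.
$$

Here $C$ is the limit of $h^\top D_2h+(z-h)^\top D_2(z-h)-z^\top D_2z$, which exists by the law of large numbers and does not depend on $n$. Thus

$$
\lambda_{\min}(B)\le\frac{X^\top BX}{\|X\|^2}\to f+tf'+\frac Cn.
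$$

Choosing $n$ so that this limit is below $\ell$ completes the proof. $\square$

### B.4 The stability boundary

*Proof of part (b).* By Propositions 2 and 3, it suffices to find $t\in T$ with $tf'(t)$ nonnegative and arbitrarily small. Any zero of $f'$ will do.

Now $f\to-\infty$ as $t\downarrow0$, and also as $t\uparrow1$ when $\alpha_r>0$. So if $f'$ has no zero, then $\alpha_r=0$ and $f'>0$ on all of $(0,\infty)$. In that case, (3) and $(g\cdot x)^2\le\|g\|^2\to1$ give $0<tf'\le-tp'\le1/t$, and we take $t$ large. $\square$

*Proof of part (c).* By parts (a) and (b), the solution point is stable with probability tending to one if $L>0$, and unstable with probability tending to one if $L<0$. Since $(\alpha_h,\alpha_r)\ne(0,0)$, we have $p>0$ on $T$.

If $c<c_*$, then $r(t)>c\,p(t)$ for some $t$, so $L>0$.

If $c>c_*$, then $f\le-(1-c_*/c)\,p<0$ throughout $T$. This gives $L<0$, because $p>1$ when $\alpha_h>0$, and because $f$ attains its supremum when $\alpha_r>0$. $\square$
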